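\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Dat}{\mathbb{D}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\At}{\mathit{At}}
\newcommand{\mufo}{\mu^{\downarrow}_{\mathrm{d}\omega}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\Sig}[1]{\boldsymbol{\Sigma}^0_{#1}}
\newcommand{\Pie}[1]{\boldsymbol{\Pi}^0_{#1}}
\renewcommand{\abstractname}{Summary}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{A McNaughton Theorem for Separation of\\
B\"uchi Register Automata over Stable Data Domains}
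\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Takata, Onishi, Senda and Seki gave a $\mu$-calculus with the freeze
quantifier that is equivalent to B\"uchi register automata (B\"uchi RA)
without guessing. It lets least and greatest fixed points depend on each
other. In the absence of registers, McNaughton's theorem replaces such
dependence by Boolean combinations. With registers this is impossible,
because the languages need not be Borel.
We show that McNaughton's theorem survives as a separation theorem.
When data values are compared by equality, any two disjoint B\"uchi RA
languages are separated by a Boolean combination of co-B\"uchi RA
languages, and hence by a deterministic infinite-state parity automaton.
A B\"uchi RA of bounded ambiguity is itself equivalent to such a
combination. Among the $\omega$-categorical data domains, these two
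results hold exactly for the stable ones. Over the others, such as
$(\Rat,<)$, a separator of finite Borel rank always exists, but no fixed
finite rank suffices.
For equality and for $(\Rat,<)$, we also show that separability by a
deterministic infinite-state parity automaton, with the number of
priorities given in unary, is PSPACE-complete.
\end{abstract}

\section{Introduction}

A register automaton (RA)~\cite{KF94} reads letters that carry values
from an infinite domain, and stores a bounded number of them for later
comparison. In model checking, a system and its forbidden behaviors can
both be described by B\"uchi RA, and the system is correct when the two
languages are disjoint. Disjointness is decidable~\cite{DL09}, although
B\"uchi RA can be neither complemented nor determinized.

Takata et al.~\cite{TOSS24} introduced $\mufo$-calculus, a temporal logic
equivalent to B\"uchi RA. To match variables with states, they gave up a
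restriction of the calculus in~\cite{JL07}, namely that least and greatest
fixed-point variables must not depend on each other.
Over a finite alphabet this dependence is inessential. By McNaughton's
theorem~\cite{McN66}, every B\"uchi automaton is equivalent to a Boolean
combination of co-B\"uchi automata, which obey the restriction, and to a
deterministic parity automaton. With one register, however, the dependence
produces a non-Borel language (Example~\ref{ex:analytic}). No deterministic
parity automaton recognizes that language, even with infinitely many states.
This raises the question of how complicated a property must be if it is to
hold for all behaviors of a correct system and for no forbidden behavior.

In this paper, we answer the question for all $\omega$-categorical data
domains, the usual general setting for RA. As in~\cite{TOSS24}, automata
store only values that they read. The answer depends on whether the domain
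is \emph{stable}, that is, whether no formula orders arbitrarily long
sequences of tuples. The equality domain of~\cite{TOSS24} is stable.
\begin{itemize}
\item Over a stable domain, two disjoint B\"uchi RA languages are always
separated by a Boolean combination of co-B\"uchi RA languages
(Theorem~\ref{th:sep}). Thus two contradictory $\mufo$-calculus
specifications have an interpolant that is a Boolean combination of systems
obeying the restriction of~\cite{JL07}. For equality, $n$ states and $k$
registers, the separator is recognized by a deterministic infinite-state
parity automaton with $n2^{O(k\log k)}$ priorities, and the order of the
exponent is optimal.
\item Over a stable domain, the language of a B\"uchi RA of bounded
ambiguity is itself such a Boolean combination (Theorem~\ref{th:amb}).
\item Inseparability with $d$ priorities always has a finite witness.
For equality and for $(\Rat,<)$, deciding it is PSPACE-complete when $d$ is
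in unary (Theorem~\ref{th:index}).
\item Over every unstable domain, the first two results fail. Separators of
finite Borel rank exist, but their ranks cannot be bounded, even for
unambiguous automata (Theorem~\ref{th:unstable}).
\end{itemize}

The closest result on RA is due to Klin, Lasota and
Toru\'nczyk~\cite{KLT21}: if a language of finite words and its complement
are both recognized by RA, then they are recognized by deterministic RA.
Separability by deterministic RA has also been studied on finite words; see
\cite[Sect.~7]{LLPP26}. Such separators need not exist
(Example~\ref{ex:det}), whereas ours always do. Pi\'orkowski~\cite{Pio26}
recently characterized B\"uchi RA with guessing, for equality and dense
order among other domains, by a monadic second-order logic.
Theorem~\ref{th:amb} parallels the determinization of unambiguous B\"uchi
Petri nets by Finkel and Skrzypczak~\cite{FS21}. Over finite alphabets, the
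number of priorities was analyzed by Wagner~\cite{Wag79} for single
languages, and in~\cite{KS21,CS21} for separation. These works rely on
finite deterministic automata for the given conditions, which are not
available here. For B\"uchi RA, Luzin's theorem~\cite{Kec95} provides a Borel
separator, and we know of no published bound on its rank.

The main idea is to compare runs with each other instead of testing them for
acceptance. If two automata are disjoint, a run of one can be compared with a
run of the other by a co-B\"uchi condition, in such a way that an accepting
run always wins. Consider sequences of runs, taken alternately from the two
automata, in which each run beats its earlier opponents. Stability bounds the
length of these sequences, and the parity of the greatest length tells which
automaton cannot accept. The argument is in the spirit of the proof that
types are definable in stable theories~\cite{She90}.

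\section{Preliminaries}

We write $\Nat=\{1,2,\ldots\}$ and $[n]=\{1,\ldots,n\}$. A \emph{time} is a
nonnegative integer.

A \emph{data domain} is a countably infinite structure $\Dat$ that is
\emph{$\omega$-categorical}: its automorphism group has finitely many orbits
on $\Dat^m$ for every $m$. Automorphisms act on objects built from data
values in the obvious way. A set is \emph{invariant} if it is a union of
orbits. The invariant subsets of $\Dat^m$ are exactly those definable in
first-order logic without parameters~\cite{Hod93}. The \emph{equality domain}
has no relation other than equality, and the \emph{ordered domain} is
$(\Rat,<)$. In these two domains, the orbit of a tuple is determined by the
comparisons between its entries.

\begin{definition}
$\Dat$ is \emph{stable} if for every invariant
$P\subseteq\Dat^m\times\Dat^{m'}$ there is a bound on the length $n$ of
sequences $(a_1,b_1),\ldots,(a_n,b_n)$ that satisfy
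$(a_i,b_j)\in P\Leftrightarrow i\le j$ for all $i,j\in[n]$.
\end{definition}

This is the usual notion from model theory~\cite{She90}. The equality domain,
finitely many nested equivalence relations with infinite branching, and the
countably infinite vector space over a finite field are stable. The ordered
domain and the random graph are not.

Fix a nonempty finite set $\At$ of atomic propositions and let
$\Gamma=\mathcal{P}(\At)\times\Dat$. A \emph{data word} is a word over
$\Gamma$. For times $s\le t$, let $w[s,t]=w_{s+1}\cdots w_t$. A set $S$
\emph{separates} $L$ from $L'$ if $L\subseteq S$ and $S\cap L'=\emptyset$.

For a countable set $Y$, we give $Y^\omega$ the product of the discrete
topologies. So $K\subseteq Y^\omega$ is closed iff it contains every word all
of whose finite prefixes extend to words of $K$. The class $\Sig1$ consists
of the open sets, $\Pie n$ of the complements of $\Sig n$ sets, and
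$\Sig{n+1}$ of the countable unions of $\Pie n$ sets. A set has \emph{finite
Borel rank} if it is in some $\Sig n$.

\begin{definition}
A \emph{$d$-monitor} is a function $M:\Gamma^+\to[d]$. Its values are called
\emph{priorities}. It \emph{recognizes} the set of $w\in\Gamma^\omega$ for
which $\limsup_t M(w[0,t])$ is even, and it separates two languages if this
set does.
\end{definition}

A monitor is a deterministic parity automaton with no restriction on its
state space. Its language is a Boolean combination of $\Sig2$ sets, and
therefore lies in $\Sig3$.

\section{B\"uchi and co-B\"uchi register automata}

\begin{definition}
A \emph{B\"uchi RA with $k$ registers} ($k$-BRA) is a tuple
$\A=(Q,q_0,\delta,F)$ with a finite set $Q$ of states, $q_0\in Q$,
$F\subseteq Q$, and a finite set $\delta$ of rules $(q,\phi,R)\to q'$. Here
$R\subseteq[k]$, and the \emph{guard} $\phi$ is an invariant subset of
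$\Gamma\times\Dat^k$.
\end{definition}

A \emph{configuration} is a pair $(q,\theta)\in Q\times\Dat^k$. It is
\emph{accepting} if $q\in F$. If $((b,a),\theta)\in\phi$, the above rule leads
on the letter $(b,a)$ from $(q,\theta)$ to $(q',\theta')$, where $\theta'$
results from writing $a$ into the registers in $R$. A \emph{path} on a finite
or infinite word is a sequence $\rho(0),\rho(1),\ldots$ of configurations
linked in this way. A \emph{run} is a path starting from $(q_0,\bot^k)$, where
$\bot\in\Dat$ is a fixed value. Every finite word has finitely many runs. An
infinite path is \emph{accepting} if it contains infinitely many accepting
configurations, and \emph{rejecting} otherwise. $L(\A)$ is the set of words
with an accepting run. We say that $\A$ is \emph{$m$-ambiguous} if no word has
more than $m$ accepting runs, and \emph{unambiguous} if it is $1$-ambiguous.

For the equality and ordered domains, guards are given by quantifier-free
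formulas. The guards of~\cite{TOSS24} do not compare two registers with each
other, but over the equality domain such comparisons can be recorded in the
state. Hence, over that domain, our BRA define exactly the languages of
$\mufo$-calculus \cite[Theorems~1 and~2]{TOSS24}.

\begin{definition}
A \emph{co-B\"uchi RA} is a BRA in which no rule leads from $F$ to
$Q\setminus F$.\footnote{An automaton with the usual co-B\"uchi condition,
``eventually always in $F$,'' takes this form when it guesses the time from
which it stays in $F$.}
\end{definition}

After its auxiliary variables are substituted away, the translation
of~\cite{TOSS24} has one equation
$V_q=\bigvee({\downarrow}_R\X V_{q'}\land\phi)$ for each state, and $V_q$ is
an $\omega$-variable (one that may be unfolded infinitely often) iff $q\in F$.
For a co-B\"uchi RA, $\omega$-variables therefore depend only on
$\omega$-variables. The next example uses a standard encoding of trees to
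show the effect of mutual dependence; compare~\cite{FS21}.

\begin{example}\label{ex:analytic}
Consider the equations
\[
V_0=\X\X V_0\lor(\X{\downarrow}_1\X V_1\land{\uparrow}_1),\qquad V_1=V_0,
\]
where $V_0$ is the main variable and $V_1$, but not $V_0$, is an
$\omega$-variable. The corresponding $1$-BRA reads values in pairs $(a,a')$.
It may replace the stored value by $a'$ if the stored value is $a$, and it must
do so infinitely often. Give distinct names in $\Dat$ to the nodes of
$\Nat^*$, with $\bot$ for the root and some value $e$ left unused. Enumerate
the edges of $\Nat^*$ so that each comes after those above it. For a tree
$T\subseteq\Nat^*$, write the two names of each edge that is in $T$, and
$(e,e)$ for each other edge. This word depends continuously on $T$ and is
accepted iff $T$ has an infinite branch. So the language is not
Borel~\cite{Kec95}.
\end{example}

We need two basic tools. For BRA $\A_1,\ldots,\A_m$, the \emph{orbit graph}
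has as vertices the finitely many orbits of tuples $\bar c=(c_1,\ldots,c_m)$,
where $c_i$ is a configuration of $\A_i$. It has an edge from the orbit of
$\bar c$ to that of $\bar c'$ whenever a single letter leads from $c_i$ to
$c'_i$ for all $i$. Coordinate $i$ is \emph{live} at $\bar c$ if the orbit of
$\bar c$ lies on a nonempty closed walk through a vertex whose $i$-th entry is
accepting. This depends only on the orbit of $\bar c$.

\begin{lemma}\label{lem:orbit}
\leavevmode
\begin{enumerate}
\item Every walk from the orbit of $\bar c$ is the sequence of orbits of $m$
paths from $c_1,\ldots,c_m$ on a common word.
\item If all coordinates are live at $\bar c$, then on some common word each
$\A_i$ has an accepting path from $c_i$.
\item If $\rho_1,\ldots,\rho_m$ are runs on a common infinite word and
$\rho_i$ is accepting, then $i$ is live at $(\rho_1(t),\ldots,\rho_m(t))$ for
all large $t$.
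\end{enumerate}
\end{lemma}
\begin{proof}
Guards are invariant, so an automorphism carries a step witnessing an edge to
a step from any prescribed tuple of the source orbit. This proves (i). For
(ii), traverse the $m$ closed walks in turn forever and apply (i). For (iii),
the orbit at any sufficiently large time recurs infinitely often, in
particular after the next accepting configuration of $\rho_i$.
\end{proof}

\begin{lemma}\label{lem:monitor}
Every Boolean combination of co-B\"uchi RA languages is recognized by a
monitor. Over the equality domain, the monitor can be evaluated in time
polynomial in the length of its argument.
\end{lemma}
\begin{proof}
We use the breakpoint construction~\cite{MH84}. For each automaton, maintain
the finite set $Z$ of configurations reached on the current prefix and a
subset $Z'$, initially empty. On each letter, replace both sets by their
successors. If $Z'$ is then empty, perform a \emph{reset}: let $Z'$ be the set
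of accepting configurations of $Z$. Once an accepting run has entered $F$, at
most one more reset occurs. Conversely, if there are finitely many resets,
K\"onig's lemma gives an accepting run. A Boolean combination of the
conditions ``finitely many resets'' is an $\omega$-regular condition on the
reset signals, so a finite deterministic parity automaton can evaluate it.
Finally, $|Z|\le|Q|(t+1)^k$ at time $t$.
\end{proof}

\section{Separation of B\"uchi RA by co-B\"uchi RA}\label{sec:sep}

Let $\A$ and $\B$ be $k$-BRA. In this section and in
Section~\ref{sec:index}, $\A_i$ denotes $\A$ for odd $i$ and $\B$ for even
$i$. Let $E$ be the set of pairs of a configuration of $\A$ and one of $\B$
at which the first coordinate is live. The set $E$ is invariant.

\begin{definition}
A \emph{ladder} is a tuple $(c_1,\ldots,c_j)$, where $c_i$ is a configuration
of $\A_i$, such that
\[
(c_i,c_l)\in E\iff i>l\qquad\text{for all odd $i$ and even $l$ in $[j]$.}
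\]
\end{definition}

Let $\C_j$ be the following co-B\"uchi RA with $jk$ registers. It runs
$\A_1,\ldots,\A_j$ in parallel, and at some time of its choice it sets a flag,
which stays set. From then on, every guard also requires the current tuple of
configurations to be a ladder. This is an invariant condition. The accepting
states are those with the flag set. Thus $w\in L(\C_j)$ iff there are runs
$\rho_1,\ldots,\rho_j$ of $\A_1,\ldots,\A_j$ on $w$, not necessarily
accepting, that form a ladder at all large times. In particular,
$L(\C_1)\supseteq L(\C_2)\supseteq\cdots$.

\begin{theorem}\label{th:sep}
Let $\Dat$ be stable and $L(\A)\cap L(\B)=\emptyset$. There is an even $h$
such that
\[
S=\bigl(L(\C_1)\setminus L(\C_2)\bigr)\cup
  \bigl(L(\C_3)\setminus L(\C_4)\bigr)\cup\cdots\cup
  \bigl(L(\C_{h-1})\setminus L(\C_h)\bigr)
\]
separates $L(\A)$ from $L(\B)$ and is recognized by an $(h+1)$-monitor. Over
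the equality domain the construction is effective, and one can take
\[
h=2n\,(k!)^2(2k^2+1)^k,
\]
where $n$ is the number of states of $\A$.
\end{theorem}

The bound does not involve the number of states of $\B$. For a fixed
specification, it therefore serves for all correct systems with $k$
registers. The theorem follows from the next two lemmas.

\begin{lemma}\label{lem:extend}
Assume $L(\A)\cap L(\B)=\emptyset$, and put $L(\C_0)=\Gamma^\omega$. Then
$L(\C_{j-1})\cap L(\A_j)\subseteq L(\C_j)$ for every $j\ge1$.
\end{lemma}
\begin{proof}
Let $\rho$ and $\tau$ be runs of $\A$ and $\B$ on an infinite word $w$. If
$\rho$ is accepting, then $(\rho(t),\tau(t))\in E$ for all large $t$, by
Lemma~\ref{lem:orbit}(iii). If $\tau$ is accepting, then the second coordinate
is live at $(\rho(t),\tau(t))$ for all large $t$. The first cannot be live as
well, since Lemma~\ref{lem:orbit}(ii) would then extend $w[0,t]$ to a word of
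$L(\A)\cap L(\B)$. So in this case $(\rho(t),\tau(t))\notin E$ for all large
$t$.

Now take runs $\rho_1,\ldots,\rho_{j-1}$ on $w$ that eventually always form a
ladder, and an accepting run $\rho_j$ of $\A_j$ on $w$. The conditions on
$\rho_j$ in the definition of a ladder are exactly those just established.
\end{proof}

\begin{lemma}\label{lem:bound}
If $\Dat$ is stable, the length of ladders is bounded. Over the equality
domain it is at most $2n(k!)^2(2k^2+1)^k$.
\end{lemma}
\begin{proof}
In a ladder we have $(c_{2i-1},c_{2l})\notin E\Leftrightarrow i\le l$. A long
ladder has many indices $i$ for which $(c_{2i-1},c_{2i})$ has the same pair of
states. For that pair of states, the complement of $E$ is an invariant subset
of $\Dat^k\times\Dat^k$, so stability bounds the number of these indices.

For the equality domain, we use the sunflower lemma~\cite{ER60}: among more
than $k!(s-1)^k$ distinct sets of size $k$, there are $s$ whose pairwise
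intersections all coincide. Suppose a ladder is longer than the stated bound.
Its entries of odd index are pairwise distinct, because an entry of even index
between two of them is related by $E$ to just one. The configurations of $\A$
form at most $n\cdot k!$ orbits. Hence more than $k!(2k^2+1)^k$ of these
entries lie in one orbit.

View each of their assignments $\theta$ as the set
$\{(r,\theta(r))\mid r\in[k]\}$. The sunflower lemma selects $2k^2+2$ entries
in which each register either always has the same value or has pairwise
distinct values. Call a register of the second kind \emph{varying}. Choose an
entry $c_l$ of even index with $k^2+1$ selected entries on each side. Since
$c_l$ holds at most $k$ values, at most $k^2$ selected entries have one of
these values in a varying register. So there are selected entries $c_i$ and
$c_{i'}$ with $i<l<i'$ that have none. The pairs $(c_i,c_l)$ and
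$(c_{i'},c_l)$ have the same states and satisfy the same equalities, and thus
lie in the same orbit. But only the second belongs to $E$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sep}]
Let $h$ be an even bound on the length of ladders. Let $\ell(w)\le h$ be the
largest $j\ge0$ with $w\in L(\C_j)$. By Lemma~\ref{lem:extend},
$w\notin L(\A_{\ell(w)+1})$. Therefore $\ell(w)$ is odd on $L(\A)$ and even on
$L(\B)$, and $S=\{w\mid\ell(w)\text{ is odd}\}$ separates them.

For the monitor, apply the construction of Lemma~\ref{lem:monitor} to
$\C_1,\ldots,\C_h$. At each step, let $j$ be the least index that has a reset,
or $h+1$ if there is none, and output $h+2-j$. The upper limit of the outputs
is $h+1-\ell(w)$, which is even iff $w\in S$. Over the equality domain the
orbit graph is computable, and hence so are $E$ and each $\C_j$.
\end{proof}

The following obstruction, familiar from finite words, shows that the monitor
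cannot in general be a deterministic RA.

\begin{example}\label{ex:det}
Over the equality domain, let $a$ be the value at the first position
satisfying $p_0$. Let $\A$ check that $a$ occurred before and that its most
recent occurrence satisfies $p_1$. Let $\B$ check the same with $\neg p_1$.
One register suffices for each, and the languages are disjoint. Give a
deterministic parity RA with $k$ registers a prefix with $2k+2$ distinct
values, none at a position satisfying $p_0$ and half at positions satisfying
$p_1$. It forgets a value of each kind. It then treats two continuations alike
if they differ by exchanging these values, so it does not separate $L(\A)$
from $L(\B)$.
\end{example}

\section{Transformation of B\"uchi RA with bounded ambiguity}

When the ambiguity is bounded, the runs of one automaton can be compared among
themselves. Let $\A$ be an $m$-ambiguous BRA with $m\ge1$. In this section,
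liveness refers to the orbit graph of $m+1$ copies of $\A$. A sequence
$\rho_1,\ldots,\rho_j$ of pairwise distinct runs of $\A$ on an infinite word
is \emph{ascending} if, for all $i_1<\cdots<i_{m+1}$ in $[j]$ and all large
$t$, the last coordinate is live at
$(\rho_{i_1}(t),\ldots,\rho_{i_{m+1}}(t))$.

Let $\U_j$ accept the words that have an ascending sequence of $j$ runs, and
let $\U'_j$ accept those that have an ascending sequence of $j$
\emph{rejecting} runs. Both are co-B\"uchi RA, built like $\C_j$. They record
in the state which pairs of runs have already differed, and set the flag only
after all pairs have. From then on they check liveness, and $\U'_j$ also
forbids the accepting states of $\A$.

\begin{theorem}\label{th:amb}
Let $\Dat$ be stable and $\A$ be $m$-ambiguous. Then, for some $h$,
\[
L(\A)=\bigcup_{j\in[h]}\bigl(L(\U_j)\setminus L(\U'_j)\bigr).
\]
In particular, $L(\A)$ is recognized by a monitor.
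\end{theorem}

We use a finite form of the fact that indiscernible sequences in stable
theories are symmetric~\cite{She90}, and include the short proof.

\begin{lemma}\label{lem:sym}
Let $\Dat$ be stable and $r\ge2$. Every sufficiently long sequence of
configurations of $\A$ has a subsequence of length $r$ all of whose
permutations lie in one orbit.
\end{lemma}
\begin{proof}
We may assume that all the states are equal and consider only the
assignments. By Ramsey's theorem, there is a subsequence, as long as we wish,
all of whose subsequences of length $r$ lie in one orbit $O$. It suffices to
show that exchanging coordinates $i$ and $i+1$ preserves $O$, for each $i<r$.
Suppose it maps $O$ to a different orbit. Let $\bar y$ be the first $i-1$
entries of the long subsequence, $\bar z$ its last $r-i-1$ entries, and
$x_1,x_2,\ldots$ the entries in between. Then $a_s=(\bar y,x_{2s-1})$ and
$b_s=(x_{2s},\bar z)$ satisfy $(a_s,b_{s'})\in O\Leftrightarrow s\le s'$.
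There are finitely many choices of $O$ and $i$, so this contradicts stability
if the subsequence is long enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:amb}]
We first bound the length of ascending sequences. Given one, fix a time $t$ by
which all its runs have differed and at which all the liveness conditions
hold. If the sequence is long enough, Lemma~\ref{lem:sym} selects $m+1$ runs
whose tuple $\bar c$ of configurations at time $t$ has all its permutations in
one orbit. The last coordinate is live at $\bar c$, hence at every permutation
of $\bar c$. So every coordinate is live at $\bar c$. By
Lemma~\ref{lem:orbit}(ii), the $m+1$ distinct runs up to time $t$ extend to
accepting runs on a common word, which is impossible. Let $h$ be the resulting
bound.

If $w\in L(\U_j)\setminus L(\U'_j)$, then an ascending sequence of length $j$
exists and must contain an accepting run, so $w\in L(\A)$. Conversely, let
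$w\in L(\A)$. Take a longest ascending sequence of rejecting runs on $w$, say
of length $j-1\ge0$, and append an accepting run. The new run differs from the
others, and the sequence remains ascending by Lemma~\ref{lem:orbit}(iii).
Hence $j\le h$ and $w\in L(\U_j)$, while $w\notin L(\U'_j)$ by maximality. The
last claim follows from Lemma~\ref{lem:monitor}.
\end{proof}

\section{The least number of priorities}\label{sec:index}

Now let $\Dat$ be any data domain, and let $\A$ and $\B$ be any BRA. Wagner's
witnesses~\cite{Wag79} are nested loops in a deterministic automaton. Ours
consist of nested loops in several runs. Informally, $\rho_{j,j}$ below
accepts when the $j$-th loop is repeated. An outer loop $l>j$ may destroy that
run, and $\rho_{j,l}$ then supplies a replacement.

\begin{definition}
A \emph{nest of height $d$} consists of a finite word $v$, times
\[
\alpha_d\le\cdots\le\alpha_1<\beta_1\le\cdots\le\beta_d=|v|,
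\]
and runs $\rho_{i,l}$ of $\A_i$ on $v[0,\beta_l]$ for $1\le i\le l\le d$, such
that the following hold for every $j\in[d]$.
\begin{itemize}
\item[(N1)] $\rho_{j,j}(t)$ is accepting for some $t$ with
$\alpha_j<t\le\beta_j$.
\item[(N2)] $\rho_{i,l}(\alpha_j)=\rho_{i,j}(\alpha_j)$ whenever
$i\le l\le j$.
\item[(N3)] Some automorphism $\pi_j$ satisfies
$\pi_j(\rho_{i,l}(\alpha_j))=\rho_{i,l}(\beta_j)$ for all $l\ge j$ and
$i\le l$.
\end{itemize}
\end{definition}

\begin{theorem}\label{th:index}
\leavevmode
\begin{enumerate}
\item Some $d$-monitor separates $L(\A)$ from $L(\B)$ iff there is no nest of
height $d$.
\item Over the equality domain, this holds iff for every finite
$D\subseteq\Dat$, some $d$-monitor separates the restrictions of the two
languages to words with values in $D$.
\item Over the equality domain and over the ordered domain, deciding the
condition in (i) from $\A$, $\B$ and $d$ in unary is PSPACE-complete.
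\end{enumerate}
\end{theorem}

Ranges of priorities that begin with an even number are handled by exchanging
$\A$ and $\B$. Together with Theorem~\ref{th:sep}, this allows us to compute
the least number of priorities that separates two disjoint BRA over the
equality domain.

We first show that a nest prevents separation, by the usual diagonal argument.

\begin{lemma}\label{lem:diag}
Let $u$ be a finite word, and let a nonempty finite word $e(j_1\cdots j_n)$ be
given for every $j_1\cdots j_n\in[d]^+$. Suppose that for every
$j_1j_2\cdots\in[d]^\omega$, the word $u\,e(j_1)\,e(j_1j_2)\cdots$ belongs to
$L$ if $\limsup_nj_n$ is odd and to $L'$ if it is even. Then no $d$-monitor
separates $L$ from $L'$.
\end{lemma}
\begin{proof}
Given a $d$-monitor, let $j_1=1$, and let $j_{n+1}$ be the largest priority it
outputs while reading the factor $e(j_1\cdots j_n)$. The upper limit of its
outputs equals $\limsup_nj_n$. So it rejects a word of $L$ or accepts a word
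of $L'$.
\end{proof}

\begin{lemma}\label{lem:nest}
If there is a nest of height $d$, then no $d$-monitor separates $L(\A)$ from
$L(\B)$. Over the equality domain, this is already so on the words over some
finite set of values.
\end{lemma}
\begin{proof}
Put $u=v[0,\alpha_1]$, $s_{i,l}=\rho_{i,l}(\alpha_1)$ and
\[
e_j=v[\alpha_1,\beta_j]\;\pi_j(v[\alpha_j,\alpha_1]).
\]
The automaton $\A_i$ has the following paths on $e_j$.
\begin{itemize}
\item If $l\ge j$, a path from $s_{i,l}$ to $\pi_j(s_{i,l})$. It follows
$\rho_{i,l}$ up to time $\beta_j$ and then, by (N3), the image under $\pi_j$
of $\rho_{i,l}$ from $\alpha_j$ to $\alpha_1$. For $i=l=j$, it visits an
accepting configuration by (N1).
\item If $l<j$, a path from $s_{i,j}$ to $\pi_j(s_{i,l})$. Indeed,
$\rho_{i,j}(\beta_j)=\pi_j(\rho_{i,l}(\alpha_j))$ by (N3) and (N2).
\end{itemize}
For a sequence $j_1j_2\cdots$, let $g_0$ be the identity,
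$g_n=g_{n-1}\circ\pi_{j_n}$, and $e(j_1\cdots j_n)=g_{n-1}(e_{j_n})$. By
induction on $n$, the automaton $\A_i$ reaches every $g_n(s_{i,l})$ on
$u\,e(j_1)\cdots e(j_1\cdots j_n)$. Let $j=\limsup_nj_n$. Eventually
$j_n\le j$, so the paths of the first kind give a run of $\A_j$ that passes
through $g_n(s_{j,j})$ for all large $n$. It is accepting because $j_n=j$
infinitely often. Now Lemma~\ref{lem:diag} applies.

Over the equality domain, let $D$ consist of $\bot$ and the values in $v$.
Condition (N3) prescribes a partial injection of $D$, so we can choose each
$\pi_j$ to permute $D$. All the words above then have their values in $D$.
\end{proof}

For the converse, we must extract a finite witness from the failure of all
monitors. Call the empty set \emph{$0$-small}. For $j\ge1$, call
$K\subseteq\Gamma^\omega$ \emph{$j$-small} if $K$ is closed and
$K\cap L(\A_j)$ is covered by countably many $(j-1)$-small sets.

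\begin{lemma}\label{lem:small}
If $j\ge1$ and $K$ is $j$-small, then some $j$-monitor separates
$K\cap L(\A)$ from $K\cap L(\B)$.
\end{lemma}
\begin{proof}
For $j=1$ we have $K\cap L(\A)=\emptyset$, and the constant monitor works. For
$j>1$, let $K_0,K_1,\ldots$ be $(j-1)$-small sets covering $K\cap L(\A_j)$,
and let $M_0,M_1,\ldots$ be $(j-1)$-monitors for them. For a finite word $u$,
put
\[
\nu(u)=\min\bigl(\{n\mid u\text{ extends to a word of }K_n\}\cup\{|u|\}\bigr).
\]
For a letter $a$, let $M(ua)=j$ if $\nu(ua)\ne\nu(u)$, and
$M(ua)=M_{\nu(u)}(ua)$ otherwise.

Along a word $w\in K$, the value of $\nu$ never decreases. If $w$ is in some
$K_n$, then by closedness $\nu$ converges to the least such $n$, and $M$
eventually agrees with $M_n$. Otherwise $\nu$ tends to infinity and the upper
limit of $M$ is $j$. This verdict is wrong only on $L(\A_j)$, and
$w\notin L(\A_j)$.
\end{proof}

Fix $N\in\Nat$. By induction on $j\ge1$, a \emph{tower of height $j$} on a
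finite word $v$ consists of runs $\rho_1,\ldots,\rho_j$ of $\A_1,\ldots,\A_j$
on $v$ and times $t_0<\cdots<t_N=|v|$ such that, for each $r<N$:
\begin{itemize}
\item $\rho_j(t_{r+1})$ is accepting;
\item if $j>1$, there is a tower of height $j-1$ on a prefix of $v$, whose
times lie between $t_r$ and $t_{r+1}$ inclusive, and whose runs coincide with
$\rho_1,\ldots,\rho_{j-1}$ up to time $t_r$.
\end{itemize}
The first half of the next proof is the standard argument behind covering
theorems for analytic sets~\cite{Sol94}. The second half uses the absence of
guessing to make all the inner towers branch off from the same $j-1$ runs.

\begin{lemma}\label{lem:tower}
Let $j\ge1$, and let $K$ be closed and not $j$-small. For every time $t$, some
prefix of a word of $K$ carries a tower of height $j$ with $t_0\ge t$.
\end{lemma}
\begin{proof}
We use induction on $j$. Call a set \emph{negligible} if it is covered by
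countably many $(j-1)$-small sets. A \emph{history} is a finite word together
with a run of $\A_j$ on it. There are countably many histories. For a history
$\eta$, let $X_\eta$ be the set of $w\in K$ such that $\eta$ extends to $w$
with an accepting run. Call $\eta$ \emph{large} if $X_\eta$ is not negligible.

The empty history is large by assumption. Every large $\eta$ has arbitrarily
long large extensions that end in an accepting configuration. Indeed, for any
bound, $X_\eta$ is the countable union of the sets $X_{\eta'}$ over the
extensions $\eta'$ that are longer than the bound and end in an accepting
configuration.

For a large $\eta$, let $K_\eta$ be the set of infinite words in which every
prefix of length at least $|\eta|$ is the word of a large extension of $\eta$.
This set is closed. Each word of $X_\eta\setminus K_\eta$ lies in $X_{\eta'}$
for some $\eta'$ that is not large, so $X_\eta\setminus K_\eta$ is negligible.
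Since $X_\eta$ is not negligible, $K_\eta$ is not $(j-1)$-small.

We construct large histories $\eta_0,\eta_1,\ldots$, each properly extending
the previous one and ending in an accepting configuration, with
$|\eta_0|\ge t$. If $j=1$, any such sequence will do. If $j>1$, we apply the
induction hypothesis to $K_{\eta_n}$. It gives a tower $T_n$ of height $j-1$,
with times at least $|\eta_n|$, on the word of a large extension of $\eta_n$.
We choose $\eta_{n+1}$ to extend that history. The $\eta_n$ converge to a word
$w$ with a run $\rho_j$. Every prefix of $w$ extends to a word of $K$, because
no $X_{\eta_n}$ is empty. For $j=1$, the times $t_r=|\eta_r|$ give the tower.

Let $j>1$. Every prefix of $w$ has finitely many runs. By K\"onig's lemma,
there are therefore runs $\rho_1,\ldots,\rho_{j-1}$ on $w$ such that, for every
time $s$, the runs of infinitely many $T_n$ coincide with them up to $s$. Put
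$t_0=|\eta_0|$. Given $t_r$, choose $n$ with $|\eta_n|\ge t_r$ such that the
runs of $T_n$ coincide with $\rho_1,\ldots,\rho_{j-1}$ up to $t_r$, and put
$t_{r+1}=|\eta_{n+1}|$. This defines a tower on $w[0,t_N]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:index}]
(i) One direction is Lemma~\ref{lem:nest}. Suppose that no $d$-monitor
separates the languages. By Lemma~\ref{lem:small}, $\Gamma^\omega$ is not
$d$-small. Let $N$ be the number of orbits of tuples of at most $d(d+1)/2$
configurations of $\A$ and $\B$. Lemma~\ref{lem:tower} gives a tower $T_d$ of
height $d$.

For $j=d,d-1,\ldots,1$, proceed as follows. Denote the runs of $T_j$ by
$\rho_{1,j},\ldots,\rho_{j,j}$. Among the $N+1$ times of $T_j$, there are two,
$\alpha_j=t_r<\beta_j$, at which the tuple of configurations of all
$\rho_{i,l}$ with $l\ge j$ has the same orbit. This gives (N3), and (N1) holds
at $t_{r+1}$. If $j>1$, let $T_{j-1}$ be the inner tower for the index $r$.
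Its times lie between $\alpha_j$ and $\beta_j$, so the intervals are nested.
Moreover, $\rho_{i,j-1}$ coincides with $\rho_{i,j}$ up to $\alpha_j$. Since
$\alpha_d\le\cdots\le\alpha_1$, these coincidences imply (N2). Truncating the
word and the runs yields a nest.

(ii) A separating monitor also separates all restrictions. If there is none,
then (i) and Lemma~\ref{lem:nest} give a finite $D$ for which there is none.

(iii) Guess a nest letter by letter. Keep only the orbit of the current tuple
of at most $d(d+1)/2$ configurations, the orbits needed for (N3) at the times
$\alpha_j$ already passed, and flags recording (N1) and which times have been
passed. In both domains an orbit has a description of polynomial size. A step
is checked by guessing the comparisons of the next value with the stored
values and evaluating the guards. As in Lemma~\ref{lem:orbit}(i), every
successful sequence of guesses is realized by a word. Savitch's theorem gives
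membership in PSPACE. For $d=1$ the condition says that $L(\A)=\emptyset$,
which is PSPACE-hard~\cite{DL09}.
\end{proof}

The next two examples, over the equality domain, show limits to improving
Theorems~\ref{th:sep} and~\ref{th:amb}.

\begin{example}
Consider words that consist of distinct values $a_1,\ldots,a_k$ followed by
blocks from $\{a_1,\ldots,a_k\}^k$. Order the blocks lexicographically, and
call an occurrence of a block \emph{flagged} if its first letter satisfies
$p$. Let $\A$ accept such a word if the largest block that occurs infinitely
often is flagged finitely often, and let $\B$ accept it if that block is
flagged infinitely often. Each automaton stores $a_1,\ldots,a_k$ and one
guessed occurrence of that block, so $2k$ registers and $O(k)$ states suffice.
Let $e_{2i-1}$ and $e_{2i}$ be the $i$-th block without and with the flag.
Lemma~\ref{lem:diag}, with $e(j_1\cdots j_n)=e_{j_n}$, shows that no
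$2k^k$-monitor separates the languages. Hence the exponent $O(k\log k)$ in
Theorem~\ref{th:sep} is optimal up to a constant factor.
\end{example}

\begin{example}
Let a word begin with a finite, delimited list of values. Let $\A$ choose a
value from the list and check that it later occurs infinitely often with $p$
and finitely often with $\neg p$. By guessing the last occurrence with
$\neg p$, or that there is none, $\A$ has only finitely many accepting runs on
each word. For a list $a_1,\ldots,a_d$ of distinct values, let $e_{2i}$ consist
of $a_1,\ldots,a_i$ with $\neg p$. Let $e_{2i-1}$ consist of
$a_1,\ldots,a_{i-1}$ with $\neg p$ and then $a_i$ with $p$. By
Lemma~\ref{lem:diag}, no $2d$-monitor recognizes $L(\A)$, and $d$ is arbitrary.
So Theorem~\ref{th:amb} needs a uniform bound on the ambiguity.
\end{example}

\section{Unstable data domains}

\begin{theorem}\label{th:unstable}
Let $\Dat$ be an $\omega$-categorical data domain.
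\begin{enumerate}
\item Any two disjoint BRA languages are separated by a set of finite Borel
rank.
\item If $\Dat$ is unstable, then for every $n$ there are unambiguous BRA $\A$
and $\B$ with disjoint languages such that no $\Sig n$ set separates $L(\A)$
from $L(\B)$.
\item Over the ordered domain, for every $n$ there is a language outside
$\Sig n$ such that both it and its complement are recognized by BRA.
\end{enumerate}
\end{theorem}

Part (i) adapts the separation arguments of Luzin and Rabin~\cite{Rab70}. For
(ii) and (iii), we make automata evaluate iterated limits. We present a limit
as a sequence of corrections, in the manner of Duparc's erasers~\cite{Dup01}.

A \emph{script} over a countable set $Y$ is a sequence
$(h_1,y_1)(h_2,y_2)\cdots\in(\Nat\times Y)^\omega$ with $h_1=1$,
$h_{t+1}\le h_t+1$ and $h_t\to\infty$. We read $(h,y)$ as ``write $y$ in cell
$h$.'' Let $t(h)$ be the last $t$ with $h_t=h$. Since $h_t$ grows by at most
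one at a time,
\begin{equation}\label{eq:script}
h_s>h\quad\text{for all }s>t(h).
\end{equation}
In particular, $t(1)<t(2)<\cdots$. The function $\res$ maps the script to
$y_{t(1)}y_{t(2)}\cdots\in Y^\omega$. Let $Y_0=\{0,1\}$ and
$Y_{i+1}=\Nat\times Y_i$.

\begin{lemma}\label{lem:limit}
For every $\Pie n$ set $H\subseteq\{0,1\}^\omega$, there is a continuous
$f:\{0,1\}^\omega\to Y_n^\omega$ such that $\res^n(f(\xi))$ is defined for
every $\xi$, and begins with $1$ iff $\xi\in H$.
\end{lemma}
\begin{proof}
Consider maps from $\{0,1\}^\omega$ to spaces $Y^\omega$ with $Y$ countable.
Let $\F_0$ be the class of continuous maps, and let $\F_{i+1}$ be the class of
pointwise limits of sequences from $\F_i$. If $g_1,g_2,\ldots\in\F_i$ and
$\Phi:(Y^\omega)^\Nat\to Z^\omega$ is continuous, then
$\Phi(g_1,g_2,\ldots)\in\F_i$. This follows by induction on $i$, because
$\Phi$ commutes with coordinatewise limits.

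Define one such $\Phi$, with $Z=\Nat\times Y$, in stages $s=1,2,\ldots$. Given
$y^1,y^2,\ldots\in Y^\omega$, let $h$ be the least index below $s$ at which
$y^s$ and $y^{s-1}$ differ, or $h=s$ if there is none. Stage $s$ outputs
$(h,y^s_h)\cdots(s,y^s_s)$. After this stage, cells $1,\ldots,s$ hold the first
$s$ letters of $y^s$. If $y^s$ converges to $y$, the output is thus a script
with result $y$. It follows that every $g\in\F_{i+1}$ equals $\res\circ g'$ for
some $g'\in\F_i$.

Finally, let $\chi_H$ take the value $1^\omega$ on $H$ and $0^\omega$
elsewhere. An open subset of $\{0,1\}^\omega$ is an increasing union of clopen
sets, and a $\Sig{i+1}$ set is an increasing union of $\Pie i$ sets. Exchanging
$0$ and $1$ preserves each $\F_i$. By induction, $\chi_H\in\F_n$. Apply the
previous paragraph $n$ times.
\end{proof}

Next we show that any failure of stability lets an automaton compute $\res$.
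Let $P$ witness instability. On the pairs $(a,b)$ of tuples, define
\[
(a,b)\prec(a',b')\iff(a',b)\notin P\text{ and }(a,b)\ne(a',b').
\]
This relation is invariant and irreflexive, and there are arbitrarily long
sequences $z_1,\ldots,z_r$ with $z_i\prec z_j\Leftrightarrow i<j$. Their orbits
form an infinite, finitely branching tree under taking prefixes. An infinite
branch is realized one entry at a time by applying automorphisms. So there is
an infinite sequence $z_1,z_2,\ldots$ with the same property.

The relation $\prec$ need not be transitive, and our automata must be disjoint
on all inputs, including those with tuples outside this sequence. The following
device achieves this. A \emph{tracker} holds a tuple $z$ and reads pairs
$(x,x')$ of tuples. It may
\begin{itemize}
\item \emph{take} the pair if $x=z$, and then it holds $x'$;
\item \emph{skip} the pair if $z\prec x'$ and $x\not\prec z$, and then it still
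holds $z$.
\end{itemize}
A computation is \emph{successful} if it takes infinitely many pairs.

\begin{lemma}\label{lem:tracker}
For every initial tuple and every input, a tracker has at most one successful
computation. If $h_1,h_2,\ldots$ come from a script, the initial tuple is
$z_1$, and the $t$-th pair is $(z_{h_t},z_{h_t+1})$, then there is a successful
computation, which takes exactly the pairs at $t(1),t(2),\ldots$.
\end{lemma}
\begin{proof}
Suppose that two successful computations first differ when both hold $z$, the
first taking the pair and the second skipping it. Let $(z,y)$ be the next pair
that the second takes. From the point of divergence until just before $(z,y)$,
the second skips every pair $(x,x')$, so $z\prec x'$ for all these pairs. Hence
the first computation reaches $(z,y)$ holding some $z'$ with $z\prec z'$. It
cannot take this pair, since $z\ne z'$. It cannot skip it either, since
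$z\prec z'$. This is a contradiction.

For the second claim, put $t(0)=0$. The stated computation holds $z_h$ after
step $t(h-1)$. For $t(h-1)<s<t(h)$ we have $h_s\ge h$ by \eqref{eq:script}, so
it may skip the $s$-th pair. At step $t(h)$ it may take $(z_h,z_{h+1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:unstable}]
(i) Let $\A$ and $\B$ have disjoint languages. For a time $s$ and
configurations $c$ of $\A$ and $c'$ of $\B$, put $S_0(s,c,c')=\Gamma^\omega$.
Let $w\in S_{r+1}(s,c,c')$ iff the following holds.
\begin{quote}
For some $s_1>s$, $\A$ has a path on $w[s,s_1]$ from $c$ to an accepting
configuration $c_1$ with this property: whenever $s_2\ge s_1$ and $\B$ has a
path on $w[s,s_2]$ from $c'$ to an accepting configuration $c'_2$, then $\A$
has a path on $w[s_1,s_2]$ from $c_1$ to some $c_2$ with
$w\in S_r(s_2,c_2,c'_2)$.
\end{quote}
All quantifiers range over countable sets, so each $S_r(s,c,c')$ has finite
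Borel rank, bounded in terms of $r$. Let $N$ be the number of vertices of the
orbit graph of $\A$ and $\B$. Let $S=S_N(0,c_0,c'_0)$, where $c_0$ and $c'_0$
are the initial configurations.

If $\rho$ is an accepting run of $\A$ on $w$, then $w\in S_r(s,\rho(s),c')$ for
all $r$, $s$ and $c'$, by induction on $r$. So $L(\A)\subseteq S$. Suppose that
$w\in S$ has an accepting run $\tau$ of $\B$. Unfolding the definition along
$\tau$ gives a finite run of $\A$ and $N+1$ times such that both runs visit
accepting configurations after each of these times and no later than the next.
At two of the times, the pair of configurations has the same orbit, so both
coordinates are live there. By Lemma~\ref{lem:orbit}(ii), this contradicts
disjointness.

(ii) Choose $H\subseteq\{0,1\}^\omega$ in $\Pie n\setminus\Sig n$
\cite{Kec95}, and take $f$ from Lemma~\ref{lem:limit}. The automata parse
their input as one tuple followed by blocks of fixed length. A block lists $n$
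pairs of tuples, numbered $n,\ldots,1$, and carries one bit, given by an atomic
proposition at its first letter. The automata store the current block and
simulate $n$ trackers, all initialized with the first tuple. Tracker $n$ reads
pair $n$ of every block. For $i<n$, tracker $i$ reads pair $i$ of the blocks
taken by tracker $i+1$. An accepting state is visited whenever tracker $1$
takes a pair. In addition, $\A$ requires the first block taken by tracker $1$
to have bit $1$, and $\B$ requires it to have bit $0$.

The only nondeterministic choices are between taking and skipping. In an
accepting run all trackers are successful, so Lemma~\ref{lem:tracker}, applied
to trackers $n,\ldots,1$ in turn, determines these choices. Hence $\A$ and $\B$
are unambiguous and their languages are disjoint.

Let $w_\xi$ consist of $z_1$ followed by one block for each letter
$(h^n,\ldots,h^1,y)$ of $f(\xi)$, with $(z_{h^i},z_{h^i+1})$ as pair $i$ and
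$y$ as the bit. By Lemma~\ref{lem:tracker}, each tracker applies $\res$ once.
Thus $w_\xi\in L(\A)$ for $\xi\in H$, and $w_\xi\in L(\B)$ for $\xi\notin H$.
The map $\xi\mapsto w_\xi$ is continuous, so a $\Sig n$ separator would put $H$
in $\Sig n$.

(iii) In a finite or infinite sequence of rationals, call a position a
\emph{record} if its value is smaller than all later values.\footnote{These are
Dekker's true stages~\cite{Dek54}.} By \eqref{eq:script}, the records of the
cell numbers of a script are exactly $t(1),t(2),\ldots$.

A BRA can guess a marking of positions and verify that it is the set of
records. First, it checks that every value exceeds the most recent marked value
before it. By transitivity, this says that all marked positions are records.
Second, it keeps at most one \emph{pending} value. On reading $x$, it discards
the pending value if that value is at least $x$. If nothing is then pending and
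the position is unmarked, $x$ becomes pending. A B\"uchi condition requires that
no value stay pending forever. An unmarked value that does not become pending
exceeds the pending one. Hence the condition holds iff every unmarked value is
followed by a value that is not larger, that is, iff no unmarked position is a
record. The test also works on a finite subsequence of an infinite input.

Now parse the input into blocks of $n$ rationals with one bit. At level $n$,
mark the records of value $n$ among all blocks. At level $i<n$, mark the records
of value $i$ among the blocks marked at level $i+1$. Every word has exactly one
correct marking, and a product BRA verifies all $n$ levels. Let $\A$ accept if
some block is marked at level $1$ and the first such block has bit $1$. Let $\B$
accept in the remaining cases. The two languages are complementary. Writing the
numbers in $f(\xi)$ as rationals reduces $H$ continuously to $L(\A)$, so
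$L(\A)\notin\Sig n$.
\end{proof}

Part (iii) shows that the determinization theorem of~\cite{KLT21} has no
counterpart for infinite words over ordered data, even if arbitrary monitors
replace deterministic RA. Part (ii) completes the classification.

\begin{corollary}
For an $\omega$-categorical data domain $\Dat$, the following are equivalent.
\begin{enumerate}
\item $\Dat$ is stable.
\item Any two disjoint BRA languages are separated by a Boolean combination of
co-B\"uchi RA languages.
\item The language of every unambiguous BRA is a Boolean combination of
co-B\"uchi RA languages.
\item There is $n\in\Nat$ such that any two disjoint BRA languages are separated
by a $\Sig n$ set.
\end{enumerate}
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:monitor}, the Boolean combinations in question are in $\Sig3$.
If $\Dat$ is stable, Theorems~\ref{th:sep} and~\ref{th:amb} therefore give
(ii)--(iv). Otherwise Theorem~\ref{th:unstable}(ii) refutes all three. For
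(iii), note that $L(\A)$ is itself a separator.
\end{proof}

\section{Conclusion}

Mutual dependence between least and greatest fixed points takes
$\mufo$-calculus beyond the Borel sets. We showed that, once Boolean
combinations are allowed, it is never needed to separate two contradictory
specifications or to express an automaton of bounded ambiguity. Among
$\omega$-categorical data domains, these properties characterize stability. For
the equality domain, the least number of priorities of a separating monitor is
computable.

Two questions remain open here. One is whether it is decidable, over ordered
data, that a separating monitor exists when the number of priorities is not
given. The other is which separators suffice when the system is a register
pushdown system.

\begin{thebibliography}{99}\small

\bibitem{KF94} M.~Kaminski and N.~Francez, ``Finite-memory automata,''
Theor.\ Comput.\ Sci., vol.~134, no.~2, pp.~329--363, 1994.

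\bibitem{DL09} S.~Demri and R.~Lazi\'c, ``LTL with the freeze quantifier and
register automata,'' ACM Trans.\ Comput.\ Log., vol.~10, no.~3, 2009.

\bibitem{TOSS24} Y.~Takata, A.~Onishi, R.~Senda, and H.~Seki, ``A subclass of
mu-calculus with the freeze quantifier equivalent to B\"uchi register
automata,'' arXiv:2406.11351, 2024.

\bibitem{JL07} M.~Jurdzi\'nski and R.~Lazi\'c, ``Alternation-free modal
mu-calculus for data trees,'' LICS 2007.

\bibitem{McN66} R.~McNaughton, ``Testing and generating infinite sequences by a
finite automaton,'' Inf.\ Control, vol.~9, no.~5, pp.~521--530, 1966.

\bibitem{KLT21} B.~Klin, S.~Lasota, and S.~Toru\'nczyk, ``Nondeterministic and
co-nondeterministic implies deterministic, for data languages,'' FoSSaCS 2021.

\bibitem{LLPP26} S.~Lasota, M.~Lehaut, J.~Parreaux, and R.~Pi\'orkowski,
``One-clock synthesis problems,'' arXiv:2601.04902, 2026.

\bibitem{Pio26} R.~Pi\'orkowski, ``Scoped MSO, register automata, and
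expressions: Equivalence over data words,'' arXiv:2602.13120, 2026.

\bibitem{FS21} O.~Finkel and M.~Skrzypczak, ``On the expressive power of
non-deterministic and unambiguous Petri nets over infinite words,'' Fundam.\
Inform., vol.~183, no.~3--4, pp.~243--291, 2021.

\bibitem{Wag79} K.~Wagner, ``On $\omega$-regular sets,'' Inf.\ Control,
vol.~43, no.~2, pp.~123--177, 1979.

\bibitem{KS21} O.~Kupferman and S.~Sickert, ``Certifying inexpressibility,''
FoSSaCS 2021; arXiv:2101.08756.

\bibitem{CS21} L.~Clemente and M.~Skrzypczak, ``Deterministic and game
separability for regular languages of infinite trees,'' ICALP 2021;
arXiv:2105.01137.

\bibitem{Kec95} A.S.~Kechris, Classical Descriptive Set Theory, Springer, 1995.

\bibitem{She90} S.~Shelah, Classification Theory and the Number of
Non-Isomorphic Models, 2nd ed., North-Holland, 1990.

\bibitem{Hod93} W.~Hodges, Model Theory, Cambridge University Press, 1993.

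\bibitem{MH84} S.~Miyano and T.~Hayashi, ``Alternating finite automata on
$\omega$-words,'' Theor.\ Comput.\ Sci., vol.~32, pp.~321--330, 1984.

\bibitem{ER60} P.~Erd\H{o}s and R.~Rado, ``Intersection theorems for systems of
sets,'' J.\ London Math.\ Soc., vol.~35, pp.~85--90, 1960.

\bibitem{Sol94} S.~Solecki, ``Covering analytic sets by families of closed
sets,'' J.\ Symb.\ Log., vol.~59, no.~3, pp.~1022--1031, 1994.

\bibitem{Rab70} M.O.~Rabin, ``Weakly definable relations and special
automata,'' in Mathematical Logic and Foundations of Set Theory, pp.~1--23,
North-Holland, 1970.

\bibitem{Dup01} J.~Duparc, ``Wadge hierarchy and Veblen hierarchy. Part I:
Borel sets of finite rank,'' J.\ Symb.\ Log., vol.~66, no.~1, pp.~56--86, 2001.

\bibitem{Dek54} J.C.E.~Dekker, ``A theorem on hypersimple sets,'' Proc.\ Amer.\
Math.\ Soc., vol.~5, pp.~791--796, 1954.

\end{thebibliography}

\end{document}
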